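# Regularized Ising Estimators with Local Data Perturbation: Sharp Thresholds for Existence and Data Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Honorio fit an Ising model to locally perturbed records by regularized maximum likelihood, with a penalty that dominates all sampling noise. We ask what happens at smaller penalties. For the $\ell_1$ regularizer, $n$ uniformly random records on $d\gg n$ spins, and unbiased noise of variance $\sigma^2$, we find two sharp thresholds. Below the lower one, no minimizer exists. The upper one is $\lambda_c=(1+\sigma^2)\sqrt{2\log(d/n)/n}$, where the excess loss becomes of order $d$.

For clean or sign-flipped data we solve the regime between them. A draw from the fitted model is a noisy copy of one nearly uniformly chosen record, with correlation $\sqrt{1-\lambda/\lambda_c}$. The minimizer disappears exactly when this reaches the largest correlation available to any adversary. Additive Gaussian noise does not stop the model from copying records, whatever its variance. Multiplying the entries by half-normal variables stops it at every penalty.

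## 1 Introduction

Local perturbation protects a record by randomizing it before the learner sees it. Li and Honorio [1] showed that several regularized loss minimizers lose only a constant factor in their rates under such noise, while no adversary can recover the original data exactly. Their first example is an Ising model fitted to perturbed second moments. As in earlier consistency results [2, 3], the penalty is chosen to exceed every entry of the sampling noise.

Two things can go wrong when the penalty is lowered. The perturbed moments need not be the moments of any distribution, so the objective may have no minimizer. The fitted model may also begin to generate the records that the noise was meant to protect. We determine when each of these happens.

It is known that noisy statistics can make an objective unbounded. The usual remedies are side constraints [4, 5] and projection onto the feasible moments [6, 7]. Existence without a penalty is studied in [8], and feasibility of a uniformly random correlation matrix in [9]. Recent reconstruction results concern worst-case learners [10] and differentially private mechanisms [11]. To our knowledge, none of this work locates either of our thresholds, and the upper one is new even for clean data.

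The closest phenomenon is retrieval in the Hopfield model [12, 13, 14], whose couplings are *prescribed* to be proportional to the empirical moments. In particular, Amit, Gutfreund and Sompolinsky [13] found that the fourth moment of the patterns decides between retrieval of one pattern and of a mixture. Our couplings are fitted under an $\ell_1$ penalty, and our main step is to show that this penalty forces retrieval. The step uses the linearization of nonlinear kernel matrices, an idea from [15, 16], in a sparse regime similar to that of random geometric graphs [17].

**Contributions.**

- We give a variational formula for the smallest penalty at which the estimator exists, and for the entropy of the fitted model above it. We also locate the threshold for the excess loss (Theorem 1).
- We prove a square-root law for the onset of recovery, valid whenever the released entries have smaller kurtosis than a Gaussian (Theorem 2).
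- We solve sign flipping throughout the intermediate regime, including the exact excess loss (Theorem 3).
- We show that ***the shape of the noise, and not its variance, decides whether the model copies individual records*** (Theorems 4 and 5).

## 2 Preliminaries

This section defines the estimator, lists the assumptions and states the general results.

### 2.1 Perturbed Data and the Estimator

The data are $n$ records $x^{(1)},\dots,x^{(n)}\in\{-1,1\}^d$. Each entry $x_{ij}$ is released as a real number $z_{ij}$. The learner receives
$$\widehat T_{jk}=\frac1n\sum_{i=1}^n z_{ij}z_{ik}\qquad(j\ne k),$$
clamped to $[-1,1]$. Let $P_\theta(y)=\exp(\sum_{j<k}\theta_{jk}y_jy_k)/\mathcal Z(\theta)$ for $y\in\{-1,1\}^d$. The estimator $\widehat\theta$ minimizes
$$\log\mathcal Z(\theta)-\sum_{j<k}\theta_{jk}\widehat T_{jk}+\lambda\sum_{j<k}|\theta_{jk}|. \tag{1}$$
Write $\widehat\nu=P_{\widehat\theta}$, and let $D(\nu)$ be the Kullback–Leibler divergence of $\nu$ from the uniform distribution. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

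**Definition 1 (Recovery).** The overlap vector of $y$ is $m(y)=(\langle y,x^{(i)}\rangle/d)_{i\le n}$. The recovery level of the fitted model is
$$\mathrm{Rec}=\mathbb E_{y\sim\widehat\nu}\max_i|m_i(y)|.$$

This measures an adversary who only draws a sample from the model. An overlap $\gamma$ means agreement with a record, up to a global sign, on a fraction $(1+\gamma)/2$ of its entries.

### 2.2 Assumptions

**Assumption 1 (Unbiased symmetric perturbation).** The pairs $\omega_{ij}=(x_{ij},z_{ij})$ are independent copies of a fixed pair $\omega=(x,z)$. Here $x$ is a uniform sign, $z$ is sub-Gaussian, $\mathbb E[z\mid x]=x$, and $-\omega$ has the same law as $\omega$.

We put $v=\mathbb Ez^2=1+\sigma^2$ and $\bar z=z/\sqrt v$. The uniform prior is also the one underlying the Fano bounds of [1]. The true hypothesis is then $\theta^*=0$, and the excess loss of the estimator is
$$\mathcal E=\log\mathcal Z(\widehat\theta)-d\log2\ge0 .$$

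**Assumption 2 (Scaling).** As $d\to\infty$, both $n$ and $d/n$ grow faster than every power of $\log d$. The penalty is
$$\lambda=\ell\sqrt{2\log(d/n)/n}$$
for a constant $\ell>0$.

Both assumptions hold throughout. Limits are in probability over the data, and "w.h.p." means with probability tending to one.

### 2.3 A Variational Problem

Functions of $\omega$, and kernels in two independent copies of $\omega$, carry their $L^2$ inner products and norms. We write $(f\otimes f')(\omega,\omega')=f(\omega)f'(\omega')$ and
$$\iota(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)} .$$

**Definition 2 (States).** A *state* is a function $g(\omega_1,\dots,\omega_q)\in[-1,1]$ of any finite number of independent copies of $\omega$, which changes sign when all its arguments do. Put
$$g_i=\mathbb E[g\mid\omega_i],\qquad K_g=\sum_i g_i\otimes g_i,\qquad \mathcal I(g)=\mathbb E\,\iota(g).$$
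For a finite mixture $\pi$ of states, let $K_\pi$ and $\mathcal I(\pi)$ be the corresponding averages. Define
$$\ell_0=\inf_\pi\|z\otimes z-K_\pi\|,\qquad J(\ell)=\inf\{\mathcal I(\pi):\|z\otimes z-K_\pi\|\le\ell\}.$$

A state describes a way to generate $y$: choose $q$ records at random, and draw spin $j$ with mean $g$ of their $j$-th entries.

### 2.4 The Two Thresholds

**Theorem 1 (Existence and excess loss).** *We have $v-1\le\ell_0\le v-2/\pi$. Moreover:*

1. *If $\ell<\ell_0$, then w.h.p. the objective (1) is unbounded below.*
2. *If $\ell>\ell_0$, then w.h.p. it has a unique minimizer, and $D(\widehat\nu)/d\to J(\ell)$.*
3. *If $\ell_0<\ell<v$, then $\mathcal E/d\ge(v-\ell)^2/12-o(1)$.*
4. *If $\ell>v$, then $\mathcal E/d\to0$ and $\mathrm{Rec}\to0$.*

All proofs are in Appendix A.

The factor $\log(d/n)$ has a simple origin. The entries of $\widehat T$ beyond $\tau$ standard deviations form a graph of degree roughly $de^{-\tau^2/2}$. If this degree is much smaller than $n$, those entries can be fitted separately at negligible cost. If it is much larger than $n$, their sign matrix is close in operator norm to a multiple of $\widehat T$. Fitting them then forces the model to align with the span of the released records.

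Let $\mathbf e_i$ denote the $i$-th coordinate vector of $\mathbb R^n$.

**Theorem 2 (Onset of recovery).** *Suppose $\mathbb Ez^4<3v^2$, and put $\gamma=\sqrt{1-\ell/v}$. For every $\varepsilon>0$ there is $\ell_1<v$ such that, for each $\ell\in(\ell_1,v)$, w.h.p.*
$$\widehat\nu\Big(\min_{i,\pm}|m(y)\pm\gamma\mathbf e_i|\le\varepsilon\gamma\Big)\ge1-\varepsilon .$$

## 3 Examples

Table 1 collects the results of this section. With $N$ a standard normal variable, it uses the functions
$$F(w)=\iota(\sqrt w),\qquad \Lambda(h)=\mathbb E\log\cosh(hN),\qquad F_G(w)=\sup_h\{h\sqrt w-\Lambda(h)\}.$$

**Table 1.** Thresholds, and behavior for $\ell_0<\ell<v$.

| Perturbation | $v$ | $\ell_0$ | $J(\ell)$ | Recovery level |
|---|---|---|---|---|
| None | $1$ | $0$ | $F(1-\ell)$ | $\sqrt{1-\ell}$ |
| Sign flipping | $\rho^{-2}$ | $v-1$ | $F(v-\ell)$ | $\sqrt{1-\ell/v}$ |
| Additive Gaussian | $1+\sigma^2$ | Definition 2 | $<F_G(v-\ell)$ | positive |
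| Random magnitudes | $\pi/(2\rho^2)$ | $v-2/\pi$ | $F_G(v-\ell)$ | $0$ |

### 3.1 Sign Flipping

Let $z=x\eta/\rho$, where $\eta$ is an independent sign with mean $\rho\in(0,1]$. This is the sign flipping of [1], rescaled to be unbiased. The case $\rho=1$ is clean data.

**Theorem 3.** *For sign flipping, $\ell_0=v-1$. Let $\ell_0<\ell<v$, $w=v-\ell$ and $\gamma=\sqrt{1-\ell/v}$, and let $i(y)$ maximize $|m_i(y)|$. Then:*

1. *$J(\ell)=F(w)$ and $\mathcal E/d\to wF'(w)-F(w)$.*
2. *$\mathbb E_{\widehat\nu}\min_\pm|m(y)\pm\gamma\mathbf e_{i(y)}|\to0$.*
3. *The total variation distance between the law of $i(y)$ under $\widehat\nu$ and the uniform law on $\{1,\dots,n\}$ tends to zero.*

**Data recovery.** By the last part, $Cn$ draws yield noisy copies of a fraction $1-e^{-C}-o(1)$ of the records.

Given all the released entries, the $x_{ij}$ are independent with means $\pm\rho$. By Hoeffding's inequality and a union bound, no adversary can therefore output a vector with overlap above $\rho+o(1)$ with any record. As $\ell\downarrow\ell_0$ we have $\gamma\uparrow\rho$. Thus the estimator ceases to exist exactly where its samples would beat this limit.

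### 3.2 Additive Gaussian Noise

Let $z=x+\sigma\eta$, where $\sigma>0$ and $\eta$ is an independent standard normal variable. This is the mechanism in the Ising example of [1].

**Theorem 4.** *For every $\sigma>0$ and every $\ell\in(\ell_0,v)$, we have $J(\ell)<F_G(v-\ell)$, and there is $c>0$ such that $\mathrm{Rec}\ge c$ w.h.p.*

**Data recovery.** Since $\mathbb Ez^4=3v^2-2$, Theorem 2 also applies. More noise moves the threshold $\lambda_c$, but the overlap just below it is still asymptotic to $\sqrt{1-\lambda/\lambda_c}$.

### 3.3 Sign Flipping with Random Magnitudes

Let $z=\sqrt{\pi/2}\,|N|\,x\eta/\rho$, with $\eta$ as in Section 3.1 and $N$ independent of $(x,\eta)$. This release carries the same information about $x$ as sign flipping, but $z$ is now exactly Gaussian.

**Theorem 5.** *For this perturbation, $\ell_0=v-2/\pi$, and $\mathrm{Rec}\to0$ for every $\ell>\ell_0$. If $\ell_0<\ell<v$ and $w=v-\ell$, then $J(\ell)=F_G(w)$ and $\mathcal E/d\to wF_G'(w)-F_G(w)$.*

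**Data recovery.** The model still overfits below $\lambda_c$, but a typical draw resembles no single record. The price is a factor $\pi/2$ in $v$. This guarantee concerns draws from the model, and not an adversary who analyzes $\widehat\theta$ itself.

## 4 Concluding Remarks

Both thresholds lie at the scale $\sqrt{\log(d/n)/n}$, and both bounds on $\ell_0$ in Theorem 1 are attained. For additive Gaussian noise we have no closed form for $\ell_0$. Our proofs use independent spins and $n\ll d$. Nonzero true couplings, and $n$ comparable to $d$, are not covered.

## A Detailed Proofs

### A.1 Conventions and Duality

Put $L=\log d$. We write $a\lesssim b$ if $a\le L^Cb$ for some constant $C$. By Assumption 2, every power of $L$ is $o(n^\varepsilon)$ and $o((d/n)^\varepsilon)$ for each $\varepsilon>0$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

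A *test function* is an odd sub-Gaussian function $\phi$ of $\omega$. Its data matrix is $\Phi=(\phi(\omega_{ij}))\in\mathbb R^{n\times d}$. For fixed test functions, sub-Gaussian covariance estimation and Bernstein's inequality [18] give, w.h.p.,
$$\|d^{-1}\Phi\Phi'^{\top}-\langle\phi,\phi'\rangle\mathrm{Id}\|_{\rm op}=o(1),\qquad \max_j\frac1n\sum_i\Phi_{ij}^2=O(1). \tag{2}$$
Bernstein's inequality also shows that w.h.p. clamping does not change $\widehat T$, so we ignore it.

Define $m^\phi(y)=\Phi y/d$ and $m^\phi(g)=(\langle g_i,\phi\rangle)_i$. Thus $m=m^x$. By (2), $|m^\phi(y)|=O(1)$ uniformly in $y$. Bessel's inequality gives $|m^\phi(g)|\le\|\phi\|\|g\|$ for every square-integrable $g$. For a state it also gives
$$\|K_g\|\le\sum_i\|g_i\|^2\le\mathbb Eg^2\le1. \tag{3}$$

Let $C(\nu)=\mathbb E_\nu yy^\top$. Let $\mathcal F_\lambda$ be the set of distributions with $|C_{jk}(\nu)-\widehat T_{jk}|\le\lambda$ for all $j\ne k$. The first two parts of the next lemma are the usual maximum entropy duality [19].

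**Lemma 1.**

1. *If $\mathcal F_\lambda$ is empty, then (1) is unbounded below.*
2. *If $\mathcal F_{\lambda'}$ is nonempty for some $\lambda'<\lambda$, then (1) has a unique minimizer, and $\widehat\nu$ minimizes $D$ over $\mathcal F_\lambda$.*
3. *In the latter case, suppose $s>0$ and $|C_{jk}(\nu)-s\widehat T_{jk}|\le s\lambda$ for all $j\ne k$. Then $(s-1)\mathcal E\le D(\nu)-sD(\widehat\nu)$.*

*Proof.* In this proof, inner products run over $j<k$. If $\mathcal F_\lambda$ is empty, separation of compact convex sets gives $\theta$ with $\max_y\langle\theta,yy^\top\rangle<\langle\theta,\widehat T\rangle-\lambda\|\theta\|_1$. The objective tends to $-\infty$ along this ray.

For every $\theta$ and $\nu$, the Gibbs inequality states
$$\log\mathcal Z(\theta)-d\log2\ge\langle\theta,C(\nu)\rangle-D(\nu), \tag{4}$$
with equality at $\nu=P_\theta$. Taking $\nu\in\mathcal F_{\lambda'}$ shows that the strictly convex objective is coercive. Its optimality condition gives $\widehat\nu\in\mathcal F_\lambda$ and
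$$\langle\widehat\theta,\widehat T\rangle-\lambda\|\widehat\theta\|_1=\langle\widehat\theta,C(\widehat\nu)\rangle=\mathcal E+D(\widehat\nu).$$
For $\nu$ as in part 3, (4) now yields $D(\nu)\ge s(\mathcal E+D(\widehat\nu))-\mathcal E$. This is part 3, and $s=1$ completes part 2. ∎

### A.2 Thresholded Kernel Matrices

The next lemma combines decoupling with matrix concentration; see [20] for bounds of this kind.

**Lemma 2.** *Let $\kappa$ be a symmetric square-integrable kernel, and let $\zeta_j,\zeta_j'$, $j\le d$, be i.i.d. Let $M_{jk}=\kappa(\zeta_j,\zeta_k)\mathbf 1_{j\ne k}$ and $\Gamma=\mathbb E\max_j\sum_k\kappa(\zeta_j,\zeta_k')^2$. Then*
$$\mathbb E\|M\|_{\rm op}=O\big(d\|\kappa\|_{\rm op}+\sqrt{L\Gamma}\big).$$

*Proof.* Rudelson's inequality [21] says that, for $d$ vectors in a Hilbert space and independent uniform signs $\epsilon_j$,
$$\mathbb E\Big\|\sum_j\epsilon_jf_j\otimes f_j\Big\|_{\rm op}\le C\sqrt L\,\max_j\|f_j\|\,\Big\|\sum_jf_j\otimes f_j\Big\|_{\rm op}^{1/2}.$$
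By symmetrization and Cauchy–Schwarz, independent random vectors therefore satisfy
$$\mathbb E\Big\|\sum_jf_j\otimes f_j\Big\|_{\rm op}\le2\Big\|\sum_j\mathbb Ef_j\otimes f_j\Big\|_{\rm op}+O(L)\,\mathbb E\max_j\|f_j\|^2. \tag{5}$$

The matrix $M$ is four times the average of its blocks $S\times S^c$ over all subsets $S$. Hence $\mathbb E\|M\|_{\rm op}\le4\mathbb E\|M'\|_{\rm op}$, where $M'_{jk}=\kappa(\zeta_j,\zeta_k')$.

Put $f_k=\kappa(\cdot,\zeta_k')$. Applying (5) to the rows of $M'$, conditionally on $\zeta'$, gives
$$\mathbb E\|M'\|_{\rm op}^2\le2d\,\mathbb E\Big\|\sum_kf_k\otimes f_k\Big\|_{\rm op}+O(L\Gamma).$$
Apply (5) again to the $f_k$. We have $\|\mathbb Ef_k\otimes f_k\|_{\rm op}=\|\kappa\|_{\rm op}^2$, and $d\,\mathbb E\max_k\|f_k\|^2\le\Gamma$ by Jensen's inequality and symmetry. The claim follows. ∎

An *admissible kernel* is a nonzero finite sum $r=\sum_lc_l\,\phi_l\otimes\phi_l$ with real $c_l$ and test functions $\phi_l$. These are dense among the symmetric $L^2$ kernels that are odd in each argument. For weights $u\in[1,2]^n$, define the $d\times d$ matrix
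$$R_{jk}=\frac1{|u|\,\|r\|}\sum_iu_i\,r(\omega_{ij},\omega_{ik}).$$
By (2), w.h.p. and uniformly in $u$,
$$\|R\|_{\rm op}=O(d/\sqrt n),\qquad\max_j|R_{jj}|=O(\sqrt n),\qquad\|R\|_F^2=(1+o(1))d^2. \tag{6}$$

**Lemma 3 (Linearization).** *Let $1\le\tau=O(\sqrt L)$ and $p=e^{-\tau^2/2}$. Let $\varphi$ be an odd $C^4$ function that vanishes on $[-\tau,\tau]$ and whose first four derivatives are $O(1)$. Put $\alpha=\mathbb E\varphi'(N)$ and $\Delta_{jk}=(\varphi(R_{jk})-\alpha R_{jk})\mathbf 1_{j\ne k}$. Then $\alpha=O(p)$ and, uniformly in $u$,*
$$\mathbb E\|\Delta\|_{\rm op}\lesssim dp/n+\sqrt{dp}+1 .$$

*Proof.* We apply Lemma 2 to the columns of the data. For independent columns $\zeta=(\omega_i)_{i\le n}$ and $\zeta'=(\omega_i')_{i\le n}$, put
$$\xi_i=\frac{u_i\,r(\omega_i,\omega_i')}{|u|\,\|r\|},\qquad\psi(t)=\varphi(t)-\alpha t,\qquad\kappa(\zeta,\zeta')=\psi\Big(\sum_i\xi_i\Big).$$

*Step 1: block decomposition.* The operator $\kappa$ commutes with each sign change $\omega_i\mapsto-\omega_i$. For $B\subset\{1,\dots,n\}$, it therefore preserves the space of functions that are odd in the coordinates in $B$ and even in the others. On that space it acts by the kernel
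$$\kappa_B=\mathbb E_\epsilon\Big[\prod_{i\in B}\epsilon_i\cdot\psi\Big(\sum_i\epsilon_i\xi_i\Big)\Big].$$
These spaces form an orthogonal decomposition, so $\|\kappa\|_{\rm op}\le\max_B\|\kappa_B\|$. Since $\psi$ is odd, $\kappa_B=0$ when $|B|$ is even.

*Step 2: a tail bound.* The variables $r(\omega_i,\omega_i')$ are sub-exponential. By truncation and Hoeffding's inequality, outside an event of probability smaller than every power of $1/d$,
$$\max_i|\xi_i|\lesssim n^{-1/2},\qquad\big||\xi|^2-1\big|\lesssim n^{-1/2}.$$
The exceptional event is negligible, because $\mathbb E\kappa_B^4\le\mathbb E\kappa^4=O(1)$ and $p\ge d^{-O(1)}$. Fix $\xi$ outside it.

For $1\le k\le4$ we have $|\varphi^{(k)}(t)|=O(e^{-\tau^2}\cosh\tau t)$. Let $S$ be any weighted sum of independent signs and standard normals with variance at most $1+O(1/L)$. Then $\mathbb E\cosh\tau S=O(e^{\tau^2/2})$, so
$$\mathbb E|\varphi^{(k)}(S+t)|=O(p\,e^{\tau|t|}). \tag{7}$$
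In particular $\alpha=O(p)$.

*Step 3: the blocks.* If $|B|\ge3$, averaging over three signs in $B$ produces a third difference of $\psi$. By (7), $|\kappa_B|\lesssim pn^{-3/2}$.

If $B=\{i\}$, let $S=\sum_{l\ne i}\epsilon_l\xi_l$. Taylor's theorem and (7) give
$$\kappa_B=\xi_i\,(\mathbb E\varphi'(S)-\alpha)+O(p\xi_i^2).$$
Replace the signs in $S$ by standard normals one at a time. By a second-order expansion and (7) with $k=4$, this changes $\mathbb E\varphi'(S)$ by $O(p\sum_l|\xi_l|^3)\lesssim pn^{-1/2}$. Changing the variance of the resulting normal variable to $1$ also costs $\lesssim pn^{-1/2}$, by the heat equation and (7) with $k=3$. Thus $|\kappa_B|\lesssim p/n$, and so $\|\kappa\|_{\rm op}\lesssim p/n$.

*Step 4: the rows.* Condition on $\zeta$. Outside another negligible event, the $\xi_i$ are independent symmetric variables with sub-Gaussian norms $\lesssim n^{-1/2}$, whose variances sum to $1+O(L^C/\sqrt n)$. Expanding their moment generating functions to fourth order gives $\mathbb E[e^{\tau\sum_i\xi_i}\mid\zeta]\le2e^{\tau^2/2}$. Hence
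$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|\ge\tau\ \Big|\ \zeta\Big)\le4p .$$
By Chernoff's bound, outside a negligible event, $\varphi$ is nonzero at $\lesssim dp+1$ positions in each row of the decoupled matrix. By Bernstein's inequality, all its arguments are $\lesssim1$ in absolute value. Therefore $\Gamma\lesssim dp+1+d\alpha^2\lesssim dp+1$. Lemma 2 finishes the proof. ∎

Below, $\chi$ is the distribution function of the Beta$(5,5)$ law. It is $C^4$, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and satisfies $\chi(t)\ge t^5$ on $[0,1]$.

### A.3 From Distributions to States and Back

**Lemma 4 (What the constraints force).** *Fix an admissible kernel $r=\sum_lc_l\,\phi_l\otimes\phi_l$ and $a\in[1,2]$. W.h.p., uniformly over $\nu\in\mathcal F_\lambda$ and $u\in\{1,a\}^n$,*
$$\sum_iu_i\Big(\frac{\langle r,z\otimes z\rangle}n-\sum_lc_l\,\mathbb E_\nu\, m_i^{\phi_l}(y)^2\Big)\le\ell\,\|r\|\frac{|u|}{\sqrt n}+o(1).$$

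*Proof.* Fix $\varepsilon\in(0,1)$. Take $\tau^2=2(1-\varepsilon)\log(d/n)$ and $\varphi(t)=\operatorname{sign}(t)\chi(|t|-\tau)$. Then $dp=n(d/n)^\varepsilon$. Restricting $N$ to $[\tau+1/\tau,\tau+2/\tau]$ shows that $\alpha=\mathbb E[N\varphi(N)]\ge cp\tau^{-5}$. By Lemma 3, for each $u$ the bound $\|\Delta\|_{\rm op}=o(\alpha d/\sqrt n)$ holds with probability at least $1/2$, at a rate independent of $u$.

We make this simultaneous in $u$ by discarding a few columns. In a product of $d$ probability spaces, a random point is at Hamming distance at least $\delta d$ from a given set of measure at least $1/2$ with probability at most $2e^{-\delta^2d/4}$ [22]. Take $\delta=(n/d)^{1/3}$, so that $\delta^2d\gg n$, and use a union bound. W.h.p., for every $u$ there is a set $Q$ of at least $(1-\delta)d$ columns with
$$\|\Delta_Q\|_{\rm op}=o(\alpha d/\sqrt n).$$
Here the subscript $Q$ means that entries outside $Q\times Q$ are set to zero. Put $\Theta_{jk}=\varphi(R_{jk})\mathbf 1_{j\ne k}$. By the diagonal bound in (6), also $\|\Theta_Q-\alpha R_Q\|_{\rm op}=o(\alpha d/\sqrt n)$.

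Let $Z=(z_{ij})$ and $\nu\in\mathcal F_\lambda$, and define
$$W=Z^\top Z/n-C(\nu)-(\lambda/\tau)R .$$
If $\Theta_{jk}\ne0$, then $|R_{jk}|\ge\tau$ and $\Theta_{jk}$ has the sign of $R_{jk}$. So $\Theta_{jk}W_{jk}\le0$ for all $j,k$.

By (2), $W$ is a signed sum of $O(1)$ positive semidefinite matrices with diagonal entries $O(1)$. Writing each as $B^\top B$ and using Cauchy–Schwarz gives $\|W\|_*=O(d)$ and $\|W-W_Q\|_*=O(\sqrt\delta\,d)$. Consequently
$$\langle R,W\rangle=\alpha^{-1}\langle\Theta_Q,W\rangle+\langle R_Q-\alpha^{-1}\Theta_Q,W\rangle+\langle R,W-W_Q\rangle\le o(d^2/\sqrt n).$$

Multiply by $|u|\|r\|/d^2$ and expand the three terms of $W$, using (2) and (6). The first two give the left side of the lemma, up to $o(1)$. The third gives $-(\lambda/\tau)|u|\|r\|+o(1)$. Since $\lambda/\tau=\ell/\sqrt{(1-\varepsilon)n}$, letting $\varepsilon\downarrow0$ proves the claim. ∎

The next lemma is a form of the standard large deviation bound for Hopfield overlaps.

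**Lemma 5 (Entropy).** *Fix finitely many test functions. W.h.p. one can assign to each $y$ a state $g^y$ with $n$ arguments such that, uniformly over all distributions $\nu$ and for each listed $\phi$,*
$$\mathbb E_\nu\mathcal I(g^y)\le D(\nu)/d+o(1),\qquad\mathbb E_\nu|m^\phi(y)-m^\phi(g^y)|=o(1).$$

*Proof.* For a column $\zeta=(\omega_i)_{i\le n}$, let $V(\zeta)$ be the vector of all the values $\phi(\omega_i)$. It has dimension $O(n)$. Stack the overlaps in the same way, so that $\mu(y)=d^{-1}\sum_jy_jV(\zeta_j)$ and $\mu(g)=\mathbb E[gV]$.

Let $B(h)=\mathbb E\log\cosh\langle h,V\rangle$, and let $B_d(h)$ be the corresponding average over the $d$ data columns. Put $H=(d/n)^{1/4}$. Symmetrization and contraction give
$$\mathbb E\sup_{|h|\le H}|B_d(h)-B(h)|=O(H\sqrt{n/d})=o(1).$$

Define $\Psi(y)=\max_{|h|\le H}\{\langle h,\mu(y)\rangle-B(h)\}$. The expression in braces is $O(1)$-Lipschitz in $h$, and the ball has a $1/H$-net of size $e^{o(d)}$. For uniform $y$ and fixed $h$, the mean of $e^{d\langle h,\mu(y)\rangle}$ is $e^{dB_d(h)}$. Summing over the net, the mean of $e^{d\Psi(y)}$ is at most $e^{o(d)}$. The Gibbs inequality then yields $\mathbb E_\nu\Psi\le D(\nu)/d+o(1)$.

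Let $h$ attain the maximum, and put $g^y=\tanh\langle h,V\rangle$. Then $\mu(g^y)=\nabla B(h)$ and $\mathcal I(g^y)=\langle h,\mu(g^y)\rangle-B(h)$. By optimality, $\mu(y)-\mu(g^y)$ is a nonnegative multiple of $h$, and it vanishes unless $|h|=H$. Hence
$$\Psi(y)=\mathcal I(g^y)+H|\mu(y)-\mu(g^y)|.$$
Both claims follow, since $D(\nu)\le d\log2$ and $H\to\infty$. ∎

Combining Lemmas 4 and 5, with all $u_i=1$, gives the following. For an admissible kernel $r$ built from the listed functions, uniformly over $\nu\in\mathcal F_\lambda$,
$$\langle r,\ z\otimes z-\mathbb E_\nu K_{g^y}\rangle\le\ell\|r\|+o(1). \tag{8}$$

**Lemma 6 (Construction).** *Let $s,\varepsilon>0$, and let $\pi$ be a mixture with $\|s\,z\otimes z-K_\pi\|<s\ell$. W.h.p. there is a distribution $\nu$ with*
$$\max_{j\ne k}|C_{jk}(\nu)-s\widehat T_{jk}|<s\lambda,\qquad D(\nu)\le d(\mathcal I(\pi)+\varepsilon).$$

*Proof.* Define $\nu_1$ as follows. Draw a state $g$ from the mixture and uniformly random distinct indices $i_1,\dots,i_q$. Then draw independent spins $y_j$ with means $g(\omega_{i_1j},\dots,\omega_{i_qj})$. By convexity of $D$ and the law of large numbers over the columns, $D(\nu_1)\le d(\mathcal I(\pi)+o(1))$.

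For $j\ne k$, the entry $C_{jk}(\nu_1)$ is a mixture of bounded, centered U-statistics in the pairs $(\omega_{ij},\omega_{ik})$. A bounded, completely degenerate U-statistic $U$ of order $b$ satisfies $\mathbb P(n^{b/2}|U|\ge t)\le Ce^{-ct^{2/b}}$ [23]. Applying this to the terms of order at least two in the Hoeffding decomposition gives, w.h.p.,
$$\max_{j\ne k}\Big|C_{jk}(\nu_1)-\frac1n\sum_iK_\pi(\omega_{ij},\omega_{ik})\Big|\lesssim\frac1n .$$

Choose $\delta\in(0,\varepsilon)$ so small that $r=s\,z\otimes z-(1-\delta)K_\pi$ satisfies $0<(1+\delta)\|r\|<s\ell$. This kernel is admissible. Form $R$ with all $u_i=1$. Put $\tau=(1+\delta)\sqrt{2\log(d/n)}$ and $\varphi(t)=\int_0^t\chi(|t'|-\tau)\,dt'$, so that $|t-\varphi(t)|\le\tau+1$. Let
$$S_{jk}=\|r\|\,n^{-1/2}\varphi(R_{jk})\mathbf 1_{j\ne k}.$$
Now $dp/n\le(n/d)^{2\delta}$, so Lemma 3 and (6) give $\|S\|_{\rm op}\to0$.

Entrywise products satisfy $\|A\circ B\|_{\rm op}\le\|A\|_{\rm op}\|B\|_{\rm op}$. By the power series of the sine, $\mathrm{Id}+(\sin(\pi S_{jk}/2\delta))_{jk}$ is therefore a correlation matrix w.h.p. Let $\nu_2$ be the law of the signs of a Gaussian vector with this correlation matrix. The arcsine formula gives $C(\nu_2)=\mathrm{Id}+S/\delta$.

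Take $\nu=(1-\delta)\nu_1+\delta\nu_2$. Then $D(\nu)\le D(\nu_1)+\delta d\log2$. For $j\ne k$ and large $d$,
$$|C_{jk}(\nu)-s\widehat T_{jk}|\le\|r\|(\tau+1)/\sqrt n+L^C/n<s\lambda .\qquad∎$$

### A.4 Proof of Theorem 1

*Bounds on $\ell_0$.* The lower bound follows from (3) and $\|z\otimes z\|=v$.

The function $\Lambda'(h)=\mathbb E[N\tanh hN]$ is strictly concave on $[0,\infty)$ and increases from $0$ to $\sqrt{2/\pi}$. For $0<w<2/\pi$, let $h$ solve $\Lambda'(h)=\sqrt w$. Then $F_G(w)=\mathbb E\iota(\tanh hN)$ and $F_G'(w)=h/(2\sqrt w)$. So $F_G$ is increasing and strictly convex on $[0,2/\pi]$. It equals $\log2$ at $2/\pi$ and is infinite beyond.

Consider the *spread state* $g=\tanh(h\sum_{i\le q}\bar z_i/\sqrt q)$. As $q\to\infty$, the central limit theorem and dominated convergence give, in $L^2$,
$$\sqrt q\,g_1\to\mathbb E[h\operatorname{sech}^2hN]\,\bar z=\sqrt w\,\bar z .$$
Hence
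$$K_g\to w\,\bar z\otimes\bar z,\qquad\mathcal I(g)\to F_G(w). \tag{9}$$
Letting $w\uparrow2/\pi$ proves $\ell_0\le v-2/\pi$.

*Part 1.* Project $z\otimes z$ onto the closed convex hull of the kernels $K_g$. This gives a unit kernel $r$ with $\langle r,z\otimes z-K_g\rangle\ge\ell_0$ for every state. By (3), an admissible approximation of $r$ changes the left side uniformly little. For $\ell<\ell_0$ this contradicts (8) unless $\mathcal F_\lambda$ is empty. Now apply Lemma 1.

*Part 2.* The function $J$ is finite and convex on $(\ell_0,\infty)$, hence continuous there. Its infimum may thus be taken over mixtures satisfying the constraint strictly. Lemmas 1 and 6 give existence, uniqueness and $D(\widehat\nu)/d\le J(\ell)+o(1)$.

For the converse, separate the convex set $\{(K_\pi,\mathcal I(\pi))\}$ from the open convex set $\{(K,t):\|z\otimes z-K\|<\ell,\ t<J(\ell)\}$. The coefficient of $t$ cannot vanish, since $\ell>\ell_0$. We obtain a kernel $r$ such that every state satisfies
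$$\mathcal I(g)+\langle r,z\otimes z-K_g\rangle-\ell\|r\|\ge J(\ell).$$
Approximate $r$ by an admissible kernel, put $g=g^y$ and average over $\widehat\nu$. Lemma 5 and (8) give $D(\widehat\nu)/d\ge J(\ell)-o(1)$.

*Part 3.* Let $w=v-\ell$ and $0<s<1$. Take a nearly optimal mixture satisfying the constraint strictly. By (3), its average of $\mathbb Eg^2$ is at least $w$, so its average of $\mathbb Eg^4$ is at least $w^2$. The power series of $\iota$ gives
$$\iota(\sqrt s\,t)\le s\,\iota(t)-s(1-s)t^4/12 .$$
Apply Lemma 6 to the states $\sqrt s\,g$. The third part of Lemma 1 then yields $\mathcal E/d\ge sw^2/12-o(1)$. Let $s\uparrow1$.

*Part 4.* Lemma 6 with $g=0$ and $s=2$, followed by Lemma 1, gives $\mathcal E=o(d)$. For $\ell\ge v$ we also have $J(\ell)=0$. Since $|m^x(g)|^2\le\mathbb Eg^2\le2\mathcal I(g)$, Lemma 5 gives $\mathrm{Rec}\to0$. ∎

**Notation for the remaining proofs.** Let $\ell_0<\ell<v$ and $w=v-\ell$. Draw $y\sim\widehat\nu$ and write
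$$g=g^y,\qquad b=m^{\bar z}(g),\qquad g^{\rm lin}=\sum_ib_i\bar z_i .$$
The symbol $\mathbf E$ averages over both $y$ and the arguments of $g$, while $\mathbb E$ averages over the arguments only. Theorem 1, Lemma 5 and (8) with $r=\bar z\otimes\bar z$ give
$$\mathbf E\,\iota(g)\le J(\ell)+o(1),\qquad\mathbf E|b|^2\ge w-o(1). \tag{10}$$
The function $g^{\rm lin}$ is an orthogonal projection of $g$, and $\langle\bar z,x\rangle=v^{-1/2}$. Therefore
$$\|g\|^2=|b|^2+\|g-g^{\rm lin}\|^2,\qquad|m^x(g)-b/\sqrt v|\le\|g-g^{\rm lin}\|. \tag{11}$$

### A.5 Proof of Theorem 2

Put $k_4=\mathbb E\bar z^4<3$. We take $w$ small, and then $d$ so large that the $o(1)$ errors are below $w^3$.

Clip $\sqrt{w+w^3}\,\bar z$ to $[-1,1]$. Clipping changes it by $O(e^{-c/w})$ in $L^2$, so the resulting state satisfies the constraint in $J$. Hence $J(\ell)\le w/2+k_4w^2/12+O(w^3)$.

Rescale by putting $G=g/\sqrt w$, $G_1=g^{\rm lin}/\sqrt w$ and $\beta=b/\sqrt w$. Since $\iota(t)\ge t^2/2+t^4/12$, (10) and (11) give
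$$\mathbf E|\beta|^2=1+O(w),\qquad\mathbf E(G-G_1)^2=O(w),\qquad\mathbf E|\beta|^4\le\mathbf EG^4\le k_4+O(w).$$
For fixed $y$, use $G^4\ge G_1^4+4G_1^3(G-G_1)$ and $\mathbb EG_1^6=O(|\beta|^6)$. This gives
$$\mathbb EG^4\ge k_4|\beta|^4+(3-k_4)\Big(|\beta|^4-\sum_i\beta_i^4\Big)-O(|\beta|^3\|G-G_1\|).$$
Let $\beta'=\beta\,\mathbf 1\{|\beta|\le w^{-1/12}\}$. Averaging the last inequality over this event yields
$$k_4\mathbf E|\beta'|^4+(3-k_4)\,\mathbf E\Big(|\beta'|^4-\sum_i\beta_i'^4\Big)\le k_4+O(w^{1/4}).$$
The bound on $\mathbf E|\beta|^4$ implies $\mathbf E|\beta'|^2\to1$ as $w\to0$. So the variance of $|\beta'|^2$ and the second term on the left both tend to zero. Thus $|\beta|\to1$ and $\max_i|\beta_i|\to1$ in probability. Since $\gamma=\sqrt{w/v}$, (11) and Lemma 5 finish the proof. ∎

### A.6 Proof of Theorem 3

Here $\bar z$ is a uniform sign. The state $g=\bar z$ shows that $\ell_0=v-1$. Thus $0<w<1$.

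*Part 1.* Every mixture satisfying the constraint has average $\mathbb Eg^2$ at least $w$, by (3). The function $F$ is increasing and convex, so $J(\ell)\ge F(w)$. The state $\sqrt w\,\bar z$ attains this value.

For $s$ near $1$, apply Lemma 6 to $\sqrt{s(w+\delta)}\,\bar z$ and let $\delta\downarrow0$. Lemma 1 gives
$$(s-1)\mathcal E/d\le F(sw)-sF(w)+o(1).$$
Letting $s\to1$ from both sides proves $\mathcal E/d\to wF'(w)-F(w)$.

*Part 2.* On $[0,1]$ we have $F(t)\ge F(w)+F'(w)(t-w)+(t-w)^2/12$, with $F'(w)>0$. Put $t=g^2$ and use (10) and (11). It follows that
$$\mathbf E(g-g^{\rm lin})^2\to0,\qquad\mathbf E(g^2-w)^2\to0 .$$
Hence $(g^{\rm lin})^2\to w$ in probability. The convergence also holds in $L^2$, because $|b|\le1$ bounds the eighth moment of $g^{\rm lin}$. As in the Friedgut–Kalai–Naor theorem [24], we now use the identity
$$\mathbb E\big((g^{\rm lin})^2-w\big)^2=(|b|^2-w)^2+2\Big(|b|^4-\sum_ib_i^4\Big).$$
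It shows that $b$ approaches a vector $\pm\sqrt w\,\mathbf e_i$. Now apply (11) and Lemma 5.

*Part 3.* Fix $\varepsilon\in(0,1)$. For $A\subset\{1,\dots,n\}$, put $f=|A|/n$ and $P=\widehat\nu(i(y)\in A)$. The proof of part 2 gives, uniformly in $A$,
$$\sum_{i\in A}\mathbb E_{\widehat\nu}\,m_i^{\bar z}(y)^2=wP+o(1).$$
Lemma 4 with $r=\bar z\otimes\bar z$ and $u=1+\varepsilon\mathbf 1_A$ therefore yields
$$(1+\varepsilon f)v-w-\varepsilon wP\le\ell\sqrt{1+(2\varepsilon+\varepsilon^2)f}+o(1)\le\ell(1+\varepsilon f+\varepsilon^2/2)+o(1).$$
Since $v-\ell=w$, this says $P\ge f-\ell\varepsilon/(2w)-o(1)$ simultaneously for all $A$. Let $\varepsilon\downarrow0$. ∎

### A.7 Proof of Theorem 4

*Step 1: spread states are not optimal.* Mixing with the zero state shows that $J(\ell)<\log2$ for $\ell>\ell_0$. This proves $J(\ell)<F_G(w)$ when $w\ge2/\pi$.

Suppose $w<2/\pi$. Let $\Lambda'(h)=\sqrt w$ and $\beta=F_G'(w)=h/(2\sqrt w)$. Consider the even function
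$$A(t)=\mathbb E\log\cosh\big(h(t+\sigma\eta)/\sqrt v\big).$$
Its second derivative is a convolution of two even, strictly unimodal functions, so it decreases strictly for $t>0$. Hence $A'(t)/t$ decreases, and $A(\sqrt t)$ is strictly concave. Jensen's inequality gives
$$\mathbb E\log\cosh(h\bar z)=A(1)>\mathbb EA(N)=\Lambda(h).$$
Take the state $f=\tanh(h\bar z)$ and put $a=\langle f,\bar z\rangle$. Then
$$\mathcal I(f)-\beta a^2=ha-\beta a^2-A(1)<\frac{h^2}{4\beta}-\Lambda(h)=F_G(w)-\beta w .$$

Mix $f$, with a small weight $\delta$, with the spread state whose parameter $w_\delta$ satisfies $(1-\delta)w_\delta+\delta a^2=w+\delta^{3/2}$. In the limit (9), the squared distance of this mixture from $z\otimes z$ is at most $(\ell-\delta^{3/2})^2+\delta^2<\ell^2$. Its cost is
$$F_G(w)+\delta\big[\mathcal I(f)-\beta a^2-F_G(w)+\beta w\big]+o(\delta)<F_G(w).$$
Both strict inequalities persist for large finite $q$. So $J(\ell)<F_G(w)$.

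*Step 2: small overlaps cost as much as spread states.* For $\beta>0$, convex duality gives
$$\Xi(\beta):=\sup_h\Big\{\Lambda(h)-\frac{h^2}{4\beta}\Big\}=\sup_{t\ge0}\{\beta t-F_G(t)\}.$$
The function $F_G$ is increasing, convex and lower semicontinuous. By Step 1 we can therefore fix $\beta>0$ with $\beta w-\Xi(\beta)>J(\ell)$.

For a state $g$, put
$$Y=2\beta\sum_i\big(m_i^x(g)\,x_i+m_i^\eta(g)\,\eta_i\big),\qquad M=|m^x(g)|^2+|m^\eta(g)|^2 .$$
Then $|b|^2\le M\le1$ and $\mathbb E[Yg]=2\beta M$. Replacing the signs $x_i$ by standard normals one at a time gives
$$\mathbb E\log\cosh Y\le\Lambda(2\beta\sqrt M)+C\beta^3\max_i|m_i^x(g)| .$$
Also $\Lambda(2\beta\sqrt M)\le\Xi(\beta)+\beta M$. Since $\iota(g)\ge Yg-\log\cosh Y$, we obtain
$$\mathcal I(g)\ge\beta|b|^2-\Xi(\beta)-C\beta^3\max_i|m_i^x(g)| .$$
Average this over $g=g^y$. By (10) and Lemma 5,
$$C\beta^3\,\mathrm{Rec}\ge\beta w-\Xi(\beta)-J(\ell)-o(1),$$
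and the right side is bounded below by a positive constant. ∎

### A.8 Proof of Theorem 5

Every linear combination of the $\bar z_i$ is now Gaussian. For a state $g$ with $b=m^{\bar z}(g)\ne0$, put $u=b/|b|$ and $g^*=\tanh(h\sum_iu_i\bar z_i)$. Since $\iota''\ge1$, we have $\iota(t)-Yt+\log\cosh Y\ge\frac12(t-\tanh Y)^2$. Hence, for every $h$,
$$\mathcal I(g)-h|b|+\Lambda(h)\ge\tfrac12\|g-g^*\|^2 . \tag{12}$$
In particular $\mathcal I(g)\ge F_G(|b|^2)$, and so $|b|^2\le2/\pi$. A mixture satisfying the constraint has average $|b|^2$ at least $v-\ell$. Together with (9) and convexity, this proves $\ell_0=v-2/\pi$ and $J(\ell)=F_G(w)$. The formula for $\mathcal E$ follows as in Theorem 3, using spread states.

It remains to show $\mathrm{Rec}\to0$ for $\ell_0<\ell<v$; the case $\ell\ge v$ was treated in Section A.4. By (10) and strict convexity of $F_G$, we have $|b|^2\to w$ in probability. Fix $h$ with $\Lambda'(h)=\sqrt w$. Then (12) gives $\mathbf E(g-g^*)^2\to0$.

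Expand $\tanh(ht)=\sum_{k\text{ odd}}c_kH_k(t)$ in orthonormal Hermite polynomials, where $c_1=\sqrt w$. Then $g_i^*=\sum_kc_ku_i^kH_k(\bar z)$. The test function $\phi=\tanh(h\bar z)-c_1\bar z$ is orthogonal to $\bar z$, and
$$\langle K_{g^*},\bar z\otimes\phi\rangle=c_1\sum_i\ \sum_{k\ge3\text{ odd}}c_k^2u_i^{k+1}. \tag{13}$$

Apply (8) to $r=\bar z\otimes\bar z-\delta(\bar z\otimes\phi+\phi\otimes\bar z)$, with $\delta>0$. This gives
$$\ell+2\delta\,\mathbf E\langle K_{g^*},\bar z\otimes\phi\rangle\le\ell(1+\delta^2\|\phi\|^2)+o(1).$$
Since $\delta$ is arbitrary, the average of (13) tends to zero. All its terms are nonnegative, and some $c_k$ with $k\ge3$ is nonzero because $\tanh$ is not linear. Therefore $\max_i|u_i|\to0$ in probability.

Finally, $|m_i^x(g^*)|\le\|g_i^*\|\le|u_i|$. With $\mathbf E(g-g^*)^2\to0$ and Lemma 5, this gives $\mathrm{Rec}\to0$. ∎
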